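# A Short Proof of the Consistency of Common Neighbors in Stochastic Blockmodels

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting common neighbors is a cheap way to find the nodes that resemble a given node of a network. Sarkar, Chakrabarti and Bickel showed that in a stochastic blockmodel this count recovers the node's entire cluster when the graph is dense enough, and that a "cleaning" step extends the guarantee to sparser graphs. We give a short proof of their results, with the same algorithms, thresholds and constants. Once the neighbors of the query node are fixed, each cleaning score lies between two sums of independent indicators with almost the same mean. The size and composition of the set being cleaned therefore never have to be estimated. Comparing the mean with the threshold comes down to the inequality $(3/4)^2>1/2$.

## 1 Introduction

Two tasks recur in the analysis of networks: (a) *link prediction*, which asks for a few nodes that a query node $q$ is likely to connect to, and (b) *clustering*, which asks for the whole group to which $q$ belongs. The stochastic blockmodel [2] makes both precise, by letting hidden clusters determine the link probabilities.

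A popular heuristic ranks nodes by the number of neighbors they share with $q$. Sarkar, Chakrabarti and Bickel [1] proved two theorems about it. In *semi-dense* graphs, thresholding this number recovers the cluster of $q$. In *semi-sparse* graphs, most nodes share no neighbor with $q$, but the cluster can still be recovered. One forms the set $S$ of nodes that do share a neighbor with $q$, and returns the nodes with many links into $S$. This second theorem is the harder one, and it is our main subject.

This paper contributes the following.

(a) We prove the semi-sparse theorem by applying Chernoff's inequality directly to the final scores, given only the neighbors of $q$. No other result is quoted.

(b) We replace the algebra that locates the threshold by a one-line majority argument.

(c) We cover both sampling schemes that appear in [1]: two independent graphs, and one graph split in two. The proof also allows slightly sparser graphs and identifies the critical separation between the link probabilities.

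(d) For completeness, we derive the semi-dense theorem, with its stated constant, from a standard argument.

## 2 Related Work

**Similarity-based methods:** The practical success of common neighbors is documented by Liben-Nowell and Kleinberg [3]. Their use for recovering a planted partition goes back to Dyer and Frieze [4]. Chen and Xu [5] and Jalali et al. [6, Appendix C] analyze such algorithms by combining a tail bound for each count with a union bound. Our proof of Theorem 4.1 is that argument, and we claim no novelty for it. Gösgens and Dreveton [7] study a related rule for small communities.

**Model-based methods:** Spectral methods [8] recover all clusters of much sparser blockmodels. Splitting the graph, and using the second part to correct a rough estimate by voting, is also a standard device [9]. These results concern other algorithms and do not give the guarantee of [1] for cleaned common neighbors.

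**Theoretical results:** The only earlier proof of Theorem 4.2 that we know is in the supplement to [1]. We keep two of its ideas: to condition on the links of $q$, and to exploit the fact that $S$ leans towards the cluster of $q$. Exposing a neighborhood layer by layer is classical; see [10] for blockmodels. Our weights are unnormalized versions of the random-walk landing probabilities studied in [11]. The coupling at the end of Section 4 is the usual two-round exposure [12].

## 3 Proposed Work

**Model.** A set $V$ of $n$ nodes is divided into a fixed number $K\ge2$ of clusters $C_1,\dots,C_K$. Each has $n\pi$ nodes, where $\pi=1/K$. Write $c_i$ for the cluster containing $i$. For probabilities $\alpha>\gamma>0$, which may depend on $n$, put

$$M_{ij}=\begin{cases}\alpha & \text{if } c_i=c_j \text{ (including } i=j\text{)},\\ \gamma & \text{otherwise.}\end{cases}$$

In a blockmodel graph with parameters $(\alpha,\gamma)$, each pair of distinct nodes $i,j$ is linked independently with probability $M_{ij}$, and there are no loops. Every row of $M$ has the same sum,

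$$d=n\pi\alpha+n(1-\pi)\gamma .$$

The query node $q$ lies in $C_1$. We write "w.h.p." for "with probability tending to one as $n\to\infty$".

**Problem** (Local Cluster Detection). *Starting from $q$, recover $C_1$ exactly.*

A solution also settles link prediction, since the members of $C_1$ are the nodes most likely to link to $q$.

### 3.1 Intuition and Result Summary

**The existing proof.** The semi-sparse argument in [1] follows the algorithm stage by stage. It first concentrates the degrees of $q$ into each cluster. It then bounds the mean and variance of each common-neighbor count, and applies the Paley–Zygmund and Markov inequalities. Next it concentrates $|S\cap C_1|$ and $|S\setminus C_1|$. It carries five error sequences into a polynomial inequality in $\alpha,\gamma,\pi$, and finally concentrates the cleaning scores. We go directly from the first stage to the last.

**Dependence.** Fix the set $N$ of neighbors of $q$. Nodes outside $N$ then join $S$ independently. Nodes inside $N$ do not, because a link between two of them puts both in $S$; this point is passed over in [1]. We avoid it by using $S\setminus N\subseteq S\subseteq S\cup N$. Membership in either bounding set is independent across nodes, so the number of links from any node into either set is a sum of independent indicators.

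**The separation condition.** The hypothesis $\pi\alpha\ge3(1-\pi)\gamma$ says that a random walk with transition matrix $M/d$ stays in its cluster with probability at least $3/4$ at each step. Two steps after leaving $q$, it is in $C_1$ with probability at least $9/16$. The cleaning threshold turns out to accept a node when its cluster holds more than half of this two-step distribution. That singles out $C_1$.

## 4 Main Results

The algorithms use two adjacency matrices, $A_1$ and $A_2$. As in the proofs of [1], we take them to be independent blockmodel graphs with parameters $(\alpha,\gamma)$. The two halves of a single graph are treated after Theorem 4.2.

> **Algorithm 1** (SCAN). For $i\ne q$, let $X_i=\sum_u A_1(q,u)A_1(u,i)$. Return $S=\{i\neq q: X_i\ge t_n\}$.

> **Algorithm 2** (CLEAN). For $i\in V$, let $Y_i=\sum_{j\in S}A_2(i,j)$. Return $S_1=\{i: Y_i\ge s_n\}$.

In [1], $\alpha$ and $\gamma$ are constant multiples of a parameter $\rho\to0$. We do not need this, and state the two regimes in terms of $\alpha$.

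**Definition 4.1.** *The model is semi-dense if $n\alpha^2/\log n\to\infty$.*

**Definition 4.2.** *The model is semi-sparse if $n\alpha^2\to0$ and $n^{2/3}\alpha/\log n\to\infty$.*

Our one tool is Chernoff's inequality [12, Theorems 2.1 and 2.8]. If $Z$ is a sum of independent indicators, then for $x>0$,

$$P(|Z-EZ|\ge x)\le2\exp\left(-\frac{x^2}{2EZ+2x/3}\right).$$

**Lemma 4.1.** *Let $m/\log n\to\infty$. Take at most $2n$ random variables, each a sum of independent indicators with mean at most $m$. Then w.h.p. all of them lie within $\sqrt{3m\log n}=o(m)$ of their means.*

*Proof.* Put $x=\sqrt{3m\log n}$. By a union bound, the failure probability is at most $4n\exp(-x^2/(2m+2x/3))=n^{-1/2+o(1)}$. $\square$

The variables in the lemma may depend on one another. This is all that the semi-dense case requires.

**Theorem 4.1** (SCAN recovers the cluster in semi-dense graphs [1]). *Let $t_n=n\left(\pi(\alpha+\gamma)^2/2+(1-2\pi)\gamma^2\right)$. Suppose that the model is semi-dense and that*

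$$\frac{\alpha-\gamma}{\alpha}\ge\frac{2}{\sqrt\pi}\left(\frac{\log n}{n\alpha^2}\right)^{1/4}.$$

*Then w.h.p. $S\cup\{q\}=C_1$.*

SCAN never returns $q$ itself, so the conclusion $|S\cap C_1|=n\pi$ in [1] must be read with $q$ counted, as it is here.

*Proof.* Let $m=n\alpha^2$. Different terms of $X_i$ involve disjoint sets of node pairs, so $X_i$ is a sum of independent indicators. Its mean is at most $m$. The mean differs from $(M^2)_{qi}$ only through the terms $u=q$ and $u=i$, hence by at most $2$. With $g=n\pi(\alpha-\gamma)^2/2$,

$$(M^2)_{qi}=\begin{cases}n\left(\pi\alpha^2+(1-\pi)\gamma^2\right)=t_n+g & \text{if } i\in C_1,\\ n\left(2\pi\alpha\gamma+(1-2\pi)\gamma^2\right)=t_n-g & \text{if } i\notin C_1.\end{cases}$$

The hypothesis says that $g\ge2\sqrt{m\log n}$, which exceeds $\sqrt{3m\log n}+2$ for large $n$. By Lemma 4.1, w.h.p. every $X_i$ is on the correct side of $t_n$. $\square$

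In semi-sparse graphs $EX_i\to0$, so the counts $X_i$ no longer separate the clusters. The scores $Y_i$ have means much larger than $\log n$, and we apply the lemma to them instead.

**Theorem 4.2** (SCAN followed by CLEAN recovers the cluster in semi-sparse graphs [1]). *Let $t_n=1$ and $s_n=d^2(\alpha+\gamma)/2$. Suppose that the model is semi-sparse, or more generally that $n\alpha^2\to0$ and $n^2\alpha^3/\log n\to\infty$. If $\pi\alpha\ge3(1-\pi)\gamma$, then w.h.p. $S_1=C_1$.*

*Proof.* Since $n\pi\alpha\le d\le n\alpha$, we have $d\alpha\to0$ and $d^2\alpha/\log n\to\infty$. Hence also $d/\log n\to\infty$.

*Fixing the neighbors.* Let $N$ be the set of neighbors of $q$ in $A_1$. By Lemma 4.1 with $m=d$, w.h.p.

$$|N|=(1+o(1))\,d,\qquad |N\cap C_1|=(1+o(1))\,n\pi\alpha. \tag{1}$$

Condition on any such $N$. All estimates below are uniform in $N$ and in the nodes $i,j$. Give node $j$ the weight $w_j=\sum_{u\in N}M_{uj}$, and write $w(U)=\sum_{j\in U}w_j$. Then $w_j\le|N|\alpha=o(1)$ and $w(V)=|N|d=(1+o(1))d^2$.

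*Estimating the scores.* A node $j\notin N\cup\{q\}$ lies in $S$ exactly when it has an $A_1$-link to $N$. These events involve disjoint sets of unexposed node pairs, so they are independent. Moreover,

$$P(j\in S)=1-\prod_{u\in N}(1-M_{uj})=(1+o(1))\,w_j,$$

because the middle expression lies between $1-e^{-w_j}$ and $w_j$. As $A_2$ is independent of $A_1$, both bounds in

$$\sum_{j\in V}\mathbf 1\{j\in S\setminus N\}\,A_2(i,j)\ \le\ Y_i\ \le\ \sum_{j\in V}\mathbf 1\{j\in S\cup N\}\,A_2(i,j)$$

are sums of independent indicators.

In either sum, term $j$ has mean $(1+o(1))w_jM_{ij}$ unless $j\in N\cup\{q,i\}$. For these $O(d)$ exceptions, both the mean and $w_jM_{ij}$ are $O(\alpha)$. So both sums have mean within $o(d^2\alpha)$ of

$$\sum_{j\in V}w_jM_{ij}=\gamma\,w(V)+(\alpha-\gamma)\,w(c_i)\le(1+o(1))\,d^2\alpha .$$

Apply Lemma 4.1 to these $2n$ sums with $m=2d^2\alpha$, and subtract $s_n=\gamma d^2+(\alpha-\gamma)d^2/2$. W.h.p., for every $i\in V$,

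$$Y_i-s_n=(\alpha-\gamma)\left(w(c_i)-\frac{d^2}{2}\right)+o(d^2\alpha). \tag{2}$$

*Finding the majority.* The separation condition says that $n\pi\alpha\ge3d/4$. By (1),

$$w(C_1)\ \ge\ |N\cap C_1|\cdot n\pi\alpha\ \ge\ \left(\frac9{16}-o(1)\right)d^2 .$$

Every other cluster therefore has weight at most $(7/16+o(1))d^2$. Since $\pi\le1/2$, the condition also gives $\alpha-\gamma\ge2\alpha/3$. Thus for large $n$ the right side of (2) is positive for all $i\in C_1$ and negative for all $i\notin C_1$. $\square$

**Splitting a single graph.** The main text of [1] obtains $A_1$ and $A_2$ by dividing the node pairs of one graph into two sets, without specifying the rule. Let a fair coin decide for each pair. Let the whole graph have parameters $(2\alpha,2\gamma)$, so that each half has the parameters $(\alpha,\gamma)$ for which the thresholds are set. Both theorems still hold. Theorem 4.1 involves only $A_1$, so it is unaffected.

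For Theorem 4.2, let $A'$ be independent of $A_1$, with independent links of probability $M_{ij}/(1-M_{ij})=(1+o(1))M_{ij}$. Setting $A_2(i,j)=A'(i,j)(1-A_1(i,j))$ gives exactly the joint law of the two halves. The proof of (2) applies unchanged to scores computed from $A'$. Passing from $A'$ to $A_2$ lowers $Y_i$ by at most $\sum_jA_1(i,j)A'(i,j)$. Without any conditioning, this is a sum of independent indicators with mean $O(n\alpha^2)=o(1)$. By Lemma 4.1 with $m=d^2\alpha$, w.h.p. it is $o(d^2\alpha)$ for all $i$. So (2) holds for the split graph, and the theorem follows as before.

**The critical separation.** We derived (2) without the separation condition, so it also shows how far that condition can be relaxed. Let $\alpha/\gamma>1$ be constant, and put $h=n\pi\alpha/d$. By (1),

$$w(C_1)=|N\cap C_1|\,n\pi\alpha+|N\setminus C_1|\,n\pi\gamma=(\beta+o(1))\,d^2,\qquad \beta=h^2+\frac{(1-h)^2}{K-1}.$$

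If $\beta>1/2$, then (2) gives $S_1=C_1$ w.h.p. If $\beta<1/2$, it gives $S_1\cap C_1=\emptyset$ w.h.p. For $K=2$, every constant ratio $\alpha/\gamma>1$ has $\beta>1/2$, whereas the condition in [1] asks for $\alpha/\gamma\ge3$.

## 5 Conclusions

Both consistency theorems for common neighbors follow from one form of Chernoff's inequality. In semi-dense graphs it applies to the counts themselves. In semi-sparse graphs it applies to the cleaning scores as soon as the neighbors of the query node are fixed. Cleaning then selects the cluster that holds a majority of the two-step weight, and the separation condition gives the query node's cluster an asymptotic share of at least $9/16$.
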